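# ALMOST EVERYWHERE CONVERGENCE AND DIVERGENCE OF BREGMAN ITERATION FOR TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman iterates of total variation denoising converge in $L^2$ to the given image. We ask whether they converge almost everywhere. For constant steps we prove a localization principle, which gives convergence at almost every point where the image is continuous. In dimension two and higher the general answer is negative. For a Baire generic binary image and every constant step, the iterates at almost every point form a dense subset of $[0,1]$. For a generic $L^2$ image they are dense in $\mathbb R$. The inverse scale space flow diverges for the same images. Convergence holds for all $L^2$ data on an interval, and in every dimension if the steps grow geometrically. For constant steps, a logarithmic amount of smoothness also suffices.

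**Key words.** Bregman iteration, total variation, inverse scale space, almost everywhere convergence, localization

**AMS subject classifications.** 26B30, 40A30, 47A52, 68U10

## 1. Introduction

This paper is about the pointwise behavior of the iterative regularization method of Osher, Burger, Goldfarb, Xu, and Yin [16]. Let $\Omega\subset\mathbb R^d$ be bounded and open, let $f\in L^2(\Omega)$ be an image, and let $J(u)=|Du|(\Omega)$ be the total variation. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Starting from $u_0=p_0=0$, the method computes

$$
u_k=\arg\min_u\Big\{J(u)-\langle p_{k-1},u\rangle+\frac{\lambda_k}{2}\|f-u\|^2\Big\},\qquad p_k=p_{k-1}+\lambda_k(f-u_k). \tag{1.1}
$$

Thus $u_1$ is the Rudin–Osher–Fatemi (ROF) minimizer [17], and each later step solves the same problem with the accumulated residual added to the data. In [16] the steps $\lambda_k=\lambda$ are constant. We allow any positive steps with $t_k:=\lambda_1+\dots+\lambda_k\to\infty$. As the steps tend to zero one obtains the inverse scale space flow

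$$
p'(t)=f-u(t),\qquad p(t)\in\partial J(u(t)),\qquad p(0)=0, \tag{1.2}
$$

which was conjectured in [16] and studied in [5, 7].

One has $u_k\to f$ in $L^2$, and the sequence is commonly read as an expansion of the image from coarse to fine [6, 7]. As for any expansion, there is a basic question:

*Does the gray value $u_k(x)$ converge to $f(x)$ at almost every point $x$?*

If $f$ has bounded variation and the steps are constant, the answer is yes, because [16, (3.11)] gives $\sum_k\|f-u_k\|^2<\infty$. Noisy and textured images need not have bounded variation, however [15]. One might still expect a positive answer, since the iterates resemble a martingale. They obey the maximum principle, their increments are square summable, and the mean of $f$ over $\{u_k>s\}$ is at least $s$. We prove the following.

- **Localization** (Theorem 3.2 and Corollary 3.3). Let the steps be constant and $f\in L^2(\Omega)$. At almost every $x$, all cluster points of $u_k(x)$ lie between the essential lower and upper limits of $f$ at $x$. In particular, $u_k\to f$ almost everywhere if $f$ is continuous almost everywhere, whatever its modulus of continuity.

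- **Divergence** (Theorem 3.6). Let $d\ge2$. For a Baire generic binary image $f=1_E$ and every constant step,
$$\liminf_k u_k(x)=0,\qquad \limsup_k u_k(x)=1\qquad\text{for almost every }x\in\Omega .$$
For generic $f\in L^q(\Omega)$, $2\le q<\infty$, the two limits are $-\infty$ and $+\infty$. The same holds for the flow (1.2). It also holds for any steps with $\lambda_k/t_k\to0$, with a generic set that may depend on the steps.

- **Further convergence results** (Theorem 3.7). Almost everywhere convergence holds for every $f\in L^2$ if $\Omega$ is an interval, and in every dimension if $\inf_k\lambda_k/t_k>0$. For constant steps it also holds under a logarithmic smoothness condition on $f$.

The set $E$ in the second statement may have arbitrarily small measure. An almost entirely black image can therefore produce iterates that are nearly white, at some time, at almost every point. In particular, $\sup_k|u_k|$ satisfies no weak type inequality in any $L^q$ with $q<\infty$.

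The divergence comes from edges that disappear and later return. In section 2 we use them to build a finite system in which a small amount of bright material is used again and again to lift dark regions, one after another. In section 3 we realize this system by an exact solution of (1.2) for the isotropic total variation and prove the three results.

## 2. Using trees to steer the iteration

Suppose that disjoint closed surfaces cut a domain into cells, and that $u(t)$ is constant on each cell. The cells are then the vertices of a tree, and the surfaces are its edges. Write $p=-\operatorname{div}z$ with $|z|\le1$. A surface can carry a jump only when the flux of $z$ through it equals its area. We call the difference between area and flux the *reserve* of the edge. This section treats the resulting finite model, which is connected to (1.2) in section 3.3.

### 2.1. Inverse scale space on an ordered tree

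Consider a finite tree whose vertices $v$ have masses $\mu_v>0$ and values $\varphi_v\in\mathbb R$. Each edge $e=(e^+,e^-)$ has an upper end $e^+$ and a lower end $e^-$.

A *state* is a set $C$ of edges, called *closed*. The other edges are *open*. The connected components formed by the closed edges are the *blocks*, and the *level* $U_C(v)$ is the $\mu$-weighted mean of $\varphi$ over the block of $v$.

Removing a closed edge $e$ splits its block into an upper part, containing $e^+$, and a lower part. The *tension* of $e$ is

$$
\theta_C(e)=\sum_{v\text{ in the upper part}}\mu_v\big(\varphi_v-U_C(v)\big).
$$

It is positive if and only if the mean of the upper part exceeds that of the block. Equivalently, the mean of the lower part is below that of the block. For open edges we set $\theta_C(e)=0$. Then

$$
\mu_v\big(\varphi_v-U_C(v)\big)=\sum_{e^+=v}\theta_C(e)-\sum_{e^-=v}\theta_C(e). \tag{2.1}
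$$

A sequence of states $C_1,\dots,C_M$ is a *run* if the following hold.

- (R1) $U_{C_j}(e^+)>U_{C_j}(e^-)$ for every $e\notin C_j$.
- (R2) Every edge of $C_j$ has positive tension, except for at most one, called *fresh*, whose tension is negative.
- (R3) For $j\ge2$, every edge of $C_j\setminus C_{j-1}$ is fresh in $C_j$.
- (R4) $C_M$ has no fresh edge. For $j<M$, a fresh edge of $C_j$ belongs to $C_{j+1}$ and is not fresh there.

All inequalities are strict, so a run remains a run when the masses and values are changed slightly. The next lemma says that every run takes place for suitable initial reserves.

**LEMMA 2.1.** *For every run there are consecutive time intervals, called phases, of lengths $\tau_1,\dots,\tau_M>0$, and continuous functions $r_e(t)\ge0$ such that during phase $j$*

$$
r_e'=-\theta_{C_j}(e)\quad\text{for all }e,\qquad r_e=0\quad\text{for }e\notin C_j. \tag{2.2}
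$$

*The lengths and the initial values $r_e(0)$ can be chosen to depend continuously on the masses and values.*

*Proof.* We work backward from $r=0$ at the final time. Suppose that at the end of phase $j$ the reserves are nonnegative and vanish outside $C_j$. If $C_j$ has no fresh edge, take $\tau_j=1$. If $e$ is fresh, then by (R4) it has positive tension in phase $j+1$, so its reserve at the end of phase $j$ is positive. Let $\tau_j$ be this reserve divided by $|\theta_{C_j}(e)|$.

Now solve the differential equation in (2.2) backward through phase $j$. The reserve of a fresh edge decreases exactly to zero, those of the other closed edges increase, and those of the open edges remain zero. By (R3), at the beginning of phase $j\ge2$ the reserves vanish outside $C_{j-1}$. This completes the induction. Each operation is continuous in the data. $\square$

For every $\nu>0$, the lengths $\nu\tau_j$ and the reserves $\nu r_e(t/\nu)$ also satisfy (2.2).

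### 2.2. Example: An elevator

Fix $0<\delta\le1/11$ and $n\ge1$, and let $N=n^2$. The tree has a hub $A$, vertices $X_m,Z_m$ for $1\le m\le n$, and vertices $Y_i,F_i,W_i$ for $1\le i\le N$. Its edges, with the upper end written first, are

$$
(X_m,A),\quad (X_m,Z_m),\quad (A,Y_i),\quad (F_i,Y_i),\quad (Y_i,W_i).
$$

Each vertex is a mixture of an amount $b$ of black, of value $0$, and an amount $\delta w$ of white, of value $1$. Thus $\mu=b+\delta w$ and $\varphi=\delta w/(b+\delta w)$. We choose:

| | $A$ | $X_m$ | $Z_m$ | $Y_i$ | $F_i$ | $W_i$ |
|---|---|---|---|---|---|---|
| $b$ | 0 | 0 | 1 | 1 | 0 | 1 |
| $w$ | 1 | 1 | $m+3$ | 1 | 4 | 0 |

The *ratio* of a set of vertices is $\sum w/\sum b\in[0,\infty]$. A set of ratio $y$ has mean value $\delta y/(1+\delta y)$, so comparing means is the same as comparing ratios. Since $\sum b\le3N$ and $\sum w\le11N$,

$$
\sum_i\mu_{Y_i}\ge N,\qquad \sum_v\mu_v\le4N,\qquad \sum_v\mu_v\varphi_v\le11\delta N. \tag{2.3}
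$$

Cycle $i$ consists of the following states, in this order.

| state | block of the hub | its ratio | fresh edge |
|---|---|---|---|
| up$_m$, $m=1,\dots,n$ | $A,Y_i,F_i,X_1,\dots,X_m,Z_m$ | $m+\frac92$ | $(X_m,A)$ |
| top | $A,Y_i,F_i,X_1,\dots,X_n$ | $n+6$ | none |
| down$_m$, $m=n,\dots,1$ | $A,Y_i,X_1,\dots,X_m,Z_m$ | $m+\frac52$ | $(X_m,Z_m)$ |
| change | $A,Y_i,Y_{i+1},F_{i+1}$ | $\frac72$ | $(A,Y_{i+1})$ |

The remaining blocks are:

- the pairs $\{X_l,Z_l\}$ with $X_l$ outside the block of the hub, of ratio $l+4$;
- the triples $\{Y_j,F_j,W_j\}$ with $j>i$ and $Y_j$ outside the block of the hub, of ratio $5/2$;
- single vertices.

We perform the cycles $i=1,\dots,N$ and stop at the top state of the last one.

In words, $Y_i$ rises by borrowing the white vertices $X_1,\dots,X_n$, and it returns them on the way down. Only the fuel $F_i$, of mass $4\delta$, is spent. The pairs $\{X_m,Z_m\}$ act like the regenerator of a Stirling engine.

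**PROPOSITION 2.2.** *These states form a run. In the top state of cycle $i$, the vertex $Y_i$ has level $\delta(n+6)/(1+\delta(n+6))$.*

*Proof.* We first check (R1). The ratio of the hub block is finite and at least $7/2$.

If $(X_l,A)$ is open, its upper end lies in a pair of ratio $l+4$. This is at least $m+5$ in up$_m$ and down$_m$, and at least $5$ in the change state. If $(X_l,Z_l)$ is open, then $X_l$ is in the hub block and $Z_l$ is alone, with ratio $l+3$. This is at most $m+2$ in up$_m$ and down$_m$, and at most $n+3$ at the top. If $(A,Y_j)$ is open, the block of $Y_j$ has ratio $5/2$ or $1$. If $(F_j,Y_j)$ or $(Y_j,W_j)$ is open, then $F_j$ or $W_j$ is alone, with ratio $\infty$ or $0$, while the block of $Y_j$ has finite positive ratio. Hence (R1) holds.

We turn to (R2). A closed edge has positive tension if its upper part is a single $X_l$ or $F_j$, or if its lower part is a single $W_j$. The lower part of $(A,Y_i)$ has ratio $5$ in the up and top states, where the hub block has ratio at least $11/2$. It has ratio $1$ in the other states. So this edge has positive tension throughout cycle $i$. Three edges remain.

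- The upper part of $(X_m,A)$ has ratio $m+4$. Its tension is negative in up$_m$ and positive in down$_m$.
- The lower part of $(X_m,Z_m)$ has ratio $m+3$. Its tension is positive in up$_m$ and negative in down$_m$.
- In the change state, the lower part of $(A,Y_{i+1})$ has ratio $5$, so its tension is negative.

This proves (R2), with the fresh edges listed in the table. In passing from one state to the next, the only edge that closes is the listed fresh edge. It stays closed in the following state and is not fresh there. This gives (R3) and (R4). $\square$

If $\delta$ is small and $\delta n$ is large, the mean of $\varphi$ is close to $0$, while at least a quarter of the mass reaches a level close to $1$.

## 3. Analysis of the pointwise behavior

We use the coarea formula, the product rule, and smooth approximation in $BV$ as in [1]. We write $P(S)=J(1_S)$ for the perimeter, and

$$
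\|p\|_*=\sup\{\langle p,h\rangle: h\in L^2,\ J(h)\le1\}.
$$

Then $p\in\partial J(u)$ if and only if $\|p\|_*\le1$ and $\langle p,u\rangle=J(u)$. The optimality condition for (1.1) is $p_k\in\partial J(u_k)$.

### 3.1. Bregman distances and energy

For $h\in BV\cap L^2$, the Bregman distance from $h$ to $u_n$ is

$$
D_n(h)=J(h)-\langle p_n,h\rangle\ge0 .
$$

It satisfies $D_n(u_n)=0$ and, for $k<n$,

$$
D_n(h)-D_k(h)=\sum_{i=k+1}^n\lambda_i\langle u_i-f,h\rangle. \tag{3.1}
$$

Put $E_k=\|u_k\|^2$ and

$$
\kappa(t)=\inf_h\big\{\|f-h\|^2+tJ(h)\big\}.
$$

By density, $\kappa(t)\to0$ as $t\to0$. Part (b) below is essentially [16, Proposition 3.2].

**PROPOSITION 3.1.** *Let $f\in L^2(\Omega)$ and $k\ge1$.*

(a) *We have $E_k\le\|f\|^2$ and $\|u_{k+1}-u_k\|^2\le E_{k+1}-E_k$. If $0\le f\le1$, then $0\le u_k\le1$.*

(b) *We have $\|f\|^2-E_{k+1}\le\|f-u_k\|^2\le\kappa(2/t_k)$.*

(c) *If the steps are constant, then for every $m\ge1$*

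$$
\frac1m\sum_{i=k+1}^{k+m}\|u_i-u_k\|^2+\frac{2}{\lambda m}D_{k+m}(u_k)\le E_{k+m}-E_k. \tag{3.2}
$$

*Proof.* By (3.1),

$$
\lambda_k\langle f-u_k,u_k\rangle=D_{k-1}(u_k)\ge0,\qquad \lambda_{k+1}\langle u_{k+1}-f,u_k\rangle=D_{k+1}(u_k)\ge0. \tag{3.3}
$$

Hence $\|u_k\|\le\|f\|$ and $\langle u_{k+1}-u_k,u_k\rangle\ge0$, which are the first two claims in (a). For $h=(u_k-1)_+$, the coarea formula gives $D_k(h)+D_k(u_k-h)=0$. Thus $D_k(h)=0$, and (3.1) yields $\langle f-u_k,h\rangle\ge0$. If $f\le1$, this forces $h=0$. The lower bound is symmetric.

For (b), comparison with $u_k$ in the problem defining $u_{k+1}$ gives

$$
\|f-u_{k+1}\|^2+\frac{2}{\lambda_{k+1}}D_k(u_{k+1})\le\|f-u_k\|^2 .
$$

By (3.3), the left side equals $\|f\|^2-E_{k+1}$. We also see that the residual is nonincreasing. Next, (3.1) and (3.3) give

$$
D_{i-1}(h)-D_i(h)\ge\lambda_i\langle f-u_i,h-u_i\rangle\ge\frac{\lambda_i}{2}\big(\|f-u_i\|^2-\|f-h\|^2\big).
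$$

Summing over $i\le k$ yields $\|f-u_k\|^2\le\|f-h\|^2+2J(h)/t_k$.

For (c), let $\bar u$ be the mean of $u_{k+1},\dots,u_{k+m}$. By (3.1) and (3.3),

$$
\langle\bar u-u_k,u_k\rangle\ge \frac{D_{k+m}(u_k)}{\lambda m}.
$$

Now average the identity $\|u_i-u_k\|^2+2\langle u_i-u_k,u_k\rangle=E_i-E_k$ over $i$ and use $E_i\le E_{k+m}$. $\square$

### 3.2. Convergence analysis

The first main result is a local form of the maximum principle. It bounds the total overshoot of all iterates in a region where the data are small.

**THEOREM 3.2 (localization).** *Let $d\ge1$, $f\in L^2(\Omega)$, and $\lambda_k=\lambda$. Let $S\subset\Omega$ be measurable, let $R>0$, and suppose that $f\le c$ almost everywhere on $\{x\in\Omega:\operatorname{dist}(x,S)<R\}$. Then for every $\varepsilon>0$*

$$
\sum_{k=1}^\infty\int_S(u_k-c-\varepsilon)_+\le\frac{\|f\|^2}{\varepsilon}\Big(1+\frac{16}{\lambda\varepsilon R}\Big). \tag{3.4}
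$$

*Proof.* Put $\psi_k=(u_k-c-\varepsilon)_+$ and $S_r=\{x\in\Omega:\operatorname{dist}(x,S)\le r\}$. For $0\le r<r'<R$, choose a Lipschitz function $0\le\chi\le1$ that equals $1$ on $S_r$, vanishes outside $S_{r'}$, and has $|\nabla\chi|\le1/(r'-r)$.

The product rule and the coarea formula give

$$
J(\chi\psi_k)+J((1-\chi)\psi_k)+J(u_k-\psi_k)\le J(u_k)+2\int|\nabla\chi|\psi_k .
$$

The three functions on the left add up to $u_k$, and $D_n\ge0$. Therefore, for every $n$,

$$
D_n(\chi\psi_k)\le D_n(u_k)+2\int|\nabla\chi|\psi_k. \tag{3.5}
$$

Take $n=k+m$, and let $\bar u$ be the mean of $u_{k+1},\dots,u_n$. Where $\chi\psi_k>0$ we have $u_k-f\ge\psi_k+\varepsilon$. Using (3.1), we obtain

$$
\begin{aligned}
\int\chi\psi_k^2+\varepsilon\int\chi\psi_k
&\le\langle u_k-\bar u,\chi\psi_k\rangle+\langle\bar u-f,\chi\psi_k\rangle\\
&\le\int\chi\psi_k^2+\frac14\|u_k-\bar u\|^2+\frac{D_n(\chi\psi_k)}{\lambda m}.
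\end{aligned}
$$

By (3.5) and (3.2),

$$
\varepsilon\int\chi\psi_k\le\frac12(E_{k+m}-E_k)+\frac{2}{\lambda m}\int|\nabla\chi|\psi_k .
$$

Fix $k_0$ and let $\Phi(r)=\sum_{k=1}^{k_0}\int_{S_r}\psi_k$, which is a bounded function of $r$. Summation over $k$ gives

$$
\varepsilon\Phi(r)\le\frac m2\|f\|^2+\frac{2\,\Phi(r')}{\lambda m(r'-r)} .
$$

The integer $m$ is still free. We choose $m=\lceil8/(\lambda\varepsilon(r'-r))\rceil$ and apply the inequality to consecutive radii $r_i=R(1-2^{-i})$. This gives

$$
\Phi(r_i)\le\frac14\Phi(r_{i+1})+\frac{\|f\|^2}{2\varepsilon}\Big(1+\frac{2^{i+4}}{\lambda\varepsilon R}\Big).
$$

Iterating, we find

$$
\Phi(0)\le\frac{\|f\|^2}{2\varepsilon}\Big(\frac43+\frac{32}{\lambda\varepsilon R}\Big).
$$

Letting $k_0\to\infty$ proves (3.4). $\square$

Define the essential upper and lower limits of $f$ by

$$
f^*(x)=\lim_{r\to0}\operatorname*{ess\,sup}_{B(x,r)}f,\qquad f_*=-(-f)^* .
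$$

**COROLLARY 3.3.** *For constant steps and every $f\in L^2(\Omega)$,*

$$
f_*\le\liminf_k u_k\le\limsup_k u_k\le f^*\qquad\text{almost everywhere.} \tag{3.6}
$$

*In particular, $u_k(x)\to f(x)$ at almost every point of continuity of $f$.*

*Proof.* Let $S$ be a ball with rational center and radius, and let $c$ be a rational number such that $f\le c$ almost everywhere on the doubled ball. By (3.4), $\limsup_ku_k\le c$ almost everywhere on $S$. There are countably many such pairs $(S,c)$, and they give the upper bound. For the lower bound, replace $f$ by $-f$. $\square$

### 3.3. Realization of the tree by an image

A *step solution* with datum $\tilde f$ consists of times $0=s_0<\dots<s_M=T$, functions $U_1,\dots,U_M\in BV\cap L^2$, and a continuous path $\tilde p:[0,T]\to L^2$ such that

$$
\tilde p'=\tilde f-U_j\ \text{ on }(s_{j-1},s_j),\qquad \tilde p(t)\in\partial J(U_j)\ \text{ on }[s_{j-1},s_j].
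$$

We write $\tilde u(t)=U_j$ on the phase $(s_{j-1},s_j]$. We do not require $\tilde p(0)=0$.

We need the following weighted Poincaré inequality [2]. If $G$ is a bounded connected Lipschitz domain and $h\in W^{1,1}(G)$ has mean $h_G$, then

$$
\int_G|h-h_G|\le C_G\int_G\operatorname{dist}(x,\partial G)\,|\nabla h|. \tag{3.7}
$$

**PROPOSITION 3.4.** *Let $d\ge2$ and $a,\varepsilon,\gamma\in(0,1)$. There are an open box $Q\subset\mathbb R^d$ and a function $g$ on $Q$ with*

$$
-a\le g\le1,\qquad |\{g\ne0\}|\le\gamma|Q|,
$$

*and a step solution on the domain $Q$ with datum $g$, which has the following properties. It starts with $\tilde p(0)=0$, $s_1=1$, and $U_1=0$. Every $U_j$ has compact support in $Q$ and satisfies $|U_j|\le1$. Finally,*

$$
\big|\{\max_jU_j>1-\varepsilon\}\big|\ge|Q|/11 .
$$

*Proof.* *Step 1: The tree.* Put $\beta=1-\varepsilon/4$, and fix $R$ with

$$
2(d-1)/R\le\min(a/2,\varepsilon/4).
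$$

Then $1/\beta<2/a\le R/2$. Choose $\delta\le1/11$ so small that $23R\delta\le1$ and $66\delta/a\le\gamma$.

Take the tree of section 2.2 and replace its values $\varphi$ by $\delta+(1-\varepsilon/2-\delta)\varphi$. This increasing affine change preserves the run. By (2.3), the new values satisfy

$$
0<\varphi_v<\beta,\qquad\sum_v\mu_v\varphi_v\le15\delta N .
$$

Fix $n$ so large that the level of the hub block in the top states exceeds $1-\varepsilon$.

We call these vertices and edges *original*, and we enlarge the tree. Let $\Lambda$ be a large parameter. To each original vertex $v$ attach

$$
k_v=\lfloor\Lambda\mu_v\varphi_v/2\rfloor
$$

new leaves, called *ballast*, with $v$ as the upper end of each new edge. Also add two vertices $O,O'$ and the edges $(A,O)$ and $(O,O')$. Root the enlarged tree at $O$.

*Step 2: The cells.* Assign nested open intervals $I_v$ to the vertices as follows. The interval $I_v$ consists of the intervals of the children of $v$, separated and flanked by gaps, with the ballast children placed consecutively. A gap between two ballast children has length $2/\varphi_v$. All other gaps have length $3R$. The interval of a leaf has length $3R$, except that $|I_{O'}|=|I_A|$.

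Let $H$ be a second large parameter. To a vertex $v$ of depth $l$ assign the box

$$
I_v\times(3Rl,\,H-3Rl)^{d-1}.
$$

Let $Q$ be the box of $O$. Round off every other box by replacing it with the union of the open balls of radius $R$ that it contains. The rounded box is the $R$-neighborhood of a smaller box, its core.

If $e$ joins $v$ to its parent, let $\Gamma_e$ be the boundary of the rounded box of $v$, and let $|\Gamma_e|$ be its area. These surfaces cut $Q$ into cells $G_v$, one for each vertex. Each cell is a convex open set with finitely many disjoint compact convex bodies removed. It is a Lipschitz domain, and it is connected because $d\ge2$.

Let $\sigma_e$ be the signed distance to $\Gamma_e$, positive on the side of $G_{e^+}$. Define

$$
z_e=\zeta(\sigma_e)\nabla\sigma_e,\qquad g_e=-\operatorname{div}z_e,\qquad
\zeta(\sigma)=\begin{cases}(1-\beta\sigma)_+,&\sigma\ge0,\\(1+a\sigma/2)_+,&\sigma\le0.\end{cases}
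$$

The fields $z_e$ are Lipschitz. Their supports are compact collars in $Q$, which are disjoint because $2/\varphi_v>2/\beta$ and $3R>4/a$.

On a collar the distance to the core is at least $R/2$, so $|\Delta\sigma_e|\le2(d-1)/R$. Since $g_e=-\zeta'(\sigma_e)-\zeta(\sigma_e)\Delta\sigma_e$, we get $-a\le g_e\le1$. Moreover,

$$
\int_{G_{e^\pm}}g_e=\pm|\Gamma_e|, \tag{3.8}
$$

and there is $c_1>0$ such that

$$
1-\sum_e|z_e|\ge c_1\operatorname{dist}(\cdot,\partial G_v)\quad\text{on every }G_v. \tag{3.9}
$$

*Step 3: Masses and values.* Put $g^0=\sum_eg_e$. As $H\to\infty$ with $\Lambda$ fixed, $|\Gamma_e|/H^{d-1}\to2$, and $|G_v|/H^{d-1}$ tends to the total length of the gaps in $I_v$. For an original vertex this length is $\Lambda\mu_v+O(1)$. By (3.8), $H^{1-d}\int_{G_v}g^0$ tends to $2k_v+O(1)$. Here $O(1)$ is bounded independently of $\Lambda$.

Thus, if first $H\to\infty$ and then $\Lambda\to\infty$,

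$$
\frac{|G_v|}{\Lambda H^{d-1}}\to\mu_v,\qquad\frac1{|G_v|}\int_{G_v}g^0\to\varphi_v
$$

for every original $v$. In the same limit,

$$
\frac{|Q|}{\Lambda H^{d-1}}\to2\sum_v\mu_v+3R\sum_v\mu_v\varphi_v\in[2N,10N].
$$

For large $\Lambda$ there are at most $8\delta N\Lambda$ collars, each of volume at most $(8/a+o(1))H^{d-1}$. We can therefore fix $\Lambda$ and $H$ so that:

- the collars fill at most $\gamma|Q|$;
- the cells $G_{Y_i}$ fill at least $|Q|/11$;
- the states of section 2.2 form a run for the masses $|G_v|$ and the cell means of $g^0$, with positive levels and with the hub above $1-\varepsilon$ in the top states.

By (3.8), the mean of $g^0$ is negative on every ballast cell and on $G_{O'}$. It is zero on $G_O$, since the boxes of $A$ and $O'$ are congruent. Keeping all added edges open, we obtain a run on the enlarged tree in which $O$ always has level $0$.

*Step 4: The initial reserves.* Let $\varrho=(\varrho_e)$ be a small nonnegative vector that vanishes on the added edges, and put

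$$
g^\varrho=\sum_e\Big(1-\frac{\varrho_e}{|\Gamma_e|}\Big)g_e .
$$

Then $-a\le g^\varrho\le1$. The means of $g^\varrho$ on the added cells are those of $g^0$. If $\varrho$ ranges over a sufficiently small closed cube with a corner at $0$, all conclusions of Step 3 hold for $g^\varrho$.

Lemma 2.1 then gives initial reserves $\mathcal R(\varrho)\ge0$ that are continuous in $\varrho$ and vanish on the added edges. For small $\nu>0$, the map $\varrho\mapsto\nu\mathcal R(\varrho)$ sends the cube into itself. By Brouwer's theorem it has a fixed point $\varrho$.

Set $g=g^\varrho$, and let $r(t)$ be the reserves of Lemma 2.1 rescaled by $\nu$. Then $r(0)=\varrho$. The reserves and the total duration of the run are $O(\nu)$.

*Step 5: The solution.* Let $\tilde u=0$ up to time $1$. After time $1$, follow the run, with $\tilde u$ equal on each cell to the level of its vertex. Put

$$
\tilde p(t)=\int_0^t(g-\tilde u).
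$$

Thus $\tilde p(t)=tg$ for $t\le1$. Since $\|g\|_*\le1$, this belongs to $\partial J(0)$. For later times, write

$$
\tilde p(1+t)=g^{r(t)}+q(t).
$$

Then $q(0)=0$ and $\|q(t)\|_\infty=O(\nu)$. By (2.1), (2.2), and (3.8), the integral of $q(t)$ over every cell has derivative zero, so it vanishes.

For $h\in W^{1,1}(Q)$, inequalities (3.7) and (3.9) now give

$$
\int_Q\tilde p(1+t)\,h\le\int_Q\Big(\sum_e|z_e|\Big)|\nabla h|+C\nu\int_Q\Big(1-\sum_e|z_e|\Big)|\nabla h| ,
$$

with $C$ independent of $\nu$. Choose $\nu\le1/C$. By smooth approximation, $\|\tilde p(1+t)\|_*\le1$.

Finally, let $U$ be the cellwise constant function of the current phase. By (3.8),

$$
\langle\tilde p(1+t),U\rangle=\sum_e\big(|\Gamma_e|-r_e(t)\big)\big(U(e^+)-U(e^-)\big).
$$

A closed edge carries no jump. An open edge carries a positive jump and has zero reserve. The sum is therefore $J(U)$, and $\tilde p(1+t)\in\partial J(U)$.

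The values of $U$ are means of $g$, so $|U|\le1$, and $U=0$ on $G_O$. In the top state of cycle $i$ we have $U>1-\varepsilon$ on $G_{Y_i}$. $\square$

### 3.4. Divergence analysis

By a *process* we mean either the iteration (1.1) with a given sequence of steps, or the flow (1.2). For the iteration, put $t_0=0$ and $u(t)=u_k$ on $(t_{k-1},t_k]$, and define the *mesh*

$$
\omega(t)=\max\{\lambda_k:t_{k-1}\le t\}.
$$

For the flow, put $\omega=0$. Suprema and limits in $t$ are then essential ones, taken for a jointly measurable representative of $u$.

The flow is the gradient flow of $-\langle f,p\rangle$ on the closed convex set $\{\|p\|_*\le1\}$, and (1.1) is its implicit Euler scheme. Hence it has a unique solution. Moreover, $\int_0^tu=tf-p(t)$ is the $L^2$ limit of the corresponding integrals for constant steps $\lambda\to0$ [3].

**LEMMA 3.5.** *Consider a step solution on $[0,T]$ with datum $\tilde f$ and $M$ phases, and let $L=\max_j\|U_j\|$. There is $\eta>0$ with the following property. If $f=\tilde f+e+e'$ with $e,e'\in L^2$, $\|e\|_*\le\eta$, and $\|e'\|\le\eta$, then every process with datum $f$ satisfies*

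$$
\Big\|\int_0^t(u-\tilde u)\Big\|\le2\|\tilde p(0)\|+\omega(T)\big((2M+1)L+\|f\|\big)+1,\qquad 0\le t\le T. \tag{3.10}
$$

*Proof.* It suffices to treat the iteration. The constants in $O(\cdot)$ depend only on the step solution. Assume $\eta T\le1$, and put

$$
q(t)=(1-\eta T)\tilde p(t)+te .
$$

Then $\|q(t)\|_*\le1$ and $\langle q(t),\tilde u(t)\rangle\ge(1-2\eta T)J(\tilde u(t))$.

For $t_k\le T$, let $y_k=p_k-q(t_k)$. Since $p_k\in\partial J(u_k)$, we have for $k\ge1$

$$
\langle y_k,\tilde u(t_k)-u_k\rangle\le2\eta T\,J(\tilde u(t_k))=O(\eta). \tag{3.11}
$$

With $\xi=e'+\eta T(\tilde f-\tilde u)$, which has norm $O(\eta)$,

$$
y_k-y_{k-1}=\int_{t_{k-1}}^{t_k}(\tilde u-u+\xi). \tag{3.12}
$$

The function $\tilde u$ is constant on all but at most $M$ of these intervals. So the right side equals $\lambda_k(\tilde u(t_k)-u_k)+\xi_k$, where

$$
\sum_k\|\xi_k\|\le2ML\,\omega(T)+O(\eta).
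$$

Taking the inner product with $y_k$ and using (3.11), we get

$$
\|y_k\|^2\le(\|y_{k-1}\|+\|\xi_k\|)^2+\lambda_kO(\eta).
$$

By induction, $\|y_k\|\le\|y_0\|+\sum_{i\le k}\|\xi_i\|+\sqrt{t_kO(\eta)}$, and $\|y_0\|\le\|\tilde p(0)\|$. Summing (3.12) therefore gives

$$
\Big\|\int_0^{t_k}(u-\tilde u)\Big\|\le2\|\tilde p(0)\|+2ML\,\omega(T)+O(\sqrt\eta).
$$

An incomplete last step adds at most $\omega(T)(L+\|f\|)$. This proves (3.10) for small $\eta$. $\square$

We consider three kinds of complete metric spaces $X$ of images, each with an interval $I$ of gray values:

- $X=L^q(\Omega)$ with $2\le q<\infty$, and $I=\mathbb R$;
- all measurable $f:\Omega\to[0,1]$, with the $L^2$ distance, and $I=[0,1]$;
- all measurable $f:\Omega\to\{0,1\}$, with the $L^2$ distance, and $I=[0,1]$.

**THEOREM 3.6 (divergence).** *Let $d\ge2$, let $\Omega$ be nonempty, bounded, and open, and let $X$ be one of these spaces. Let $\omega_0\ge0$ be a function with $\omega_0(t)/t\to0$ as $t\to\infty$. There is a dense $G_\delta$ set of $f\in X$ such that every process with $\omega(t)\le\omega_0(t)$ for all large $t$ satisfies*

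$$
\liminf_{t\to\infty}u(t,x)=\inf I,\qquad\limsup_{t\to\infty}u(t,x)=\sup I\qquad\text{for almost every }x\in\Omega .
$$

*For the iteration, the sequence $(u_k(x))$ is dense in $I$ for almost every $x$.*

The choice $\omega_0(t)=\sqrt t$ covers all constant steps and the flow at once. Any given sequence of steps with $\lambda_k/t_k\to0$ is covered by taking its own mesh as $\omega_0$.

*Proof.* Fix a ball $B\subset\Omega$, a number $s$ in the interior of $I$, and an integer $n$. Let $\mathcal G(B,s,n)$ be the set of $f\in X$ such that

$$
\big|\{x\in B:\sup_{t>n}u(t,x)>s\}\big|\ge|B|/12 \tag{3.13}
$$

for every process with $\omega\le\omega_0$ on $[n,\infty)$. We show that the interior of this set is dense.

*Step 1: The background.* Let $f^\circ\in X$. By continuous approximation and Vitali's covering theorem, $f^\circ$ can be approximated arbitrarily well, in the norm defining the metric of $X$, by a function $f_0$ of the following form. It takes constant values $c_i$ on finitely many balls $B_i$ with disjoint closures in $\Omega$, and it is constant elsewhere. All its values lie in the interior of $I$, and the balls cover at least $99\%$ of $B$. Note that $f_0$ need not be binary.

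Choose a Lipschitz field $z_0$ with $|z_0|\le1$, supported in thin open shells around the spheres $\partial B_i$. On each sphere let it equal the unit normal pointing toward the larger value of $f_0$. Then $p^\circ=-\operatorname{div}z_0$ satisfies $\langle p^\circ,f_0\rangle=J(f_0)$. Also, $\langle p^\circ,h\rangle$ is at most the variation of $h$ in the shells.

*Step 2: Inserting the elevators.* We choose amplitudes $\alpha_i$ and parameters $a,\varepsilon$.

- If $I=\mathbb R$, take $a=\varepsilon=1/2$ and $\alpha_i=2|s-c_i|+2$.
- If $I=[0,1]$, take $a=\min_ic_i$, $0<\varepsilon<1-s$, and $\alpha_i=1-c_i$.

In both cases $[c_i-a\alpha_i,\,c_i+\alpha_i]\subset I$, and

$$
s':=\min_i\big(c_i+(1-\varepsilon)\alpha_i\big)>s .
$$

Apply Proposition 3.4 with these $a,\varepsilon$ and a small $\gamma$. Denote the resulting solution by $(\hat u,\hat p)$.

For small $\rho>0$, put $\ell_i=\rho/\alpha_i$. In each $B\cap B_i$, place a grid of disjoint boxes $x_0+\ell_iQ$ that avoid the shells. If the shells are thin and $\rho$ is small, these boxes cover at least $98\%$ of $B$. On each box, with $y=(x-x_0)/\ell_i$, define

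$$
\tilde f=c_i+\alpha_ig(y),\qquad\tilde u(t)=c_i+\alpha_i\hat u(\rho t,y),\qquad\tilde p(t)=\ell_i^{-1}\hat p(\rho t,y).
$$

Outside the boxes, put $\tilde f=\tilde u(t)=f_0$ and $\tilde p(t)=p^\circ$.

This is a step solution on $\Omega$. Indeed, $\tilde p'=\tilde f-\tilde u$ because $\rho/\ell_i=\alpha_i$. The integral of $\tilde p(t)h$ over a box is at most the variation of $h$ in that box, with equality for $h=\tilde u(t)$. The same holds for the shells. These sets are disjoint, and $\tilde u(t)$ has no variation outside them, since $\hat u$ has compact support in $Q$. Hence $\tilde p(t)\in\partial J(\tilde u(t))$.

The datum $\tilde f$ takes values in $I$. It differs from $f_0$ by at most $\max_i\alpha_i$, on a set of measure at most $\gamma|\Omega|$. We fix $\gamma$ so that $\tilde f$ is as close to $f^\circ$ as desired, for all $\rho$. Moreover,

$$
\big|\{x\in B:\max_{j\ge2}U_j(x)>s'\}\big|\ge\frac{0.98}{11}|B|>\frac{|B|}{12}, \tag{3.14}
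$$

and the phases with $j\ge2$ lie after time $1/\rho$.

*Step 3: The actual process.* As $\rho\to0$, the number $M$ of phases and $\tilde p(0)=p^\circ$ stay fixed, and $L$ and $\|\tilde f\|$ stay bounded. The final time $T$ and all phase lengths are fixed multiples of $1/\rho$. Also $\omega_0(T)=o(1/\rho)$.

Let $\eta\le1$ be given by Lemma 3.5. Consider any $f$ as in that lemma with $\|f\|\le\|\tilde f\|+|\Omega|^{1/2}+1$, and any process with $\omega\le\omega_0$ on $[n,\infty)$. Let $\bar u_j$ be the mean of $u(t)$ over phase $j$. By (3.10),

$$
\max_j\|\bar u_j-U_j\|\to0\qquad\text{as }\rho\to0,
$$

uniformly in $f$ and in the process. If $1/\rho>n$, then $\sup_{t>n}u(t)\ge\max_{j\ge2}\bar u_j$ almost everywhere. So (3.14) and Chebyshev's inequality give (3.13) once $\rho$ is small. Fix such a $\rho$.

For the first two kinds of spaces, $\tilde f\in X$. Taking $e=0$ shows that $\tilde f$ is an interior point of $\mathcal G(B,s,n)$.

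For binary images, take a grid of cubes of side $\ell$. On each cube contained in $\Omega$, replace $\tilde f$ by a binary function with the same integral. Set the result $f_\ell$ equal to zero on the rest of $\Omega$. Write $f_\ell-\tilde f=e+e'$, where $e$ is the part on these cubes. The Poincaré inequality on cubes gives $\|e\|_*\le C_d\ell$, and $\|e'\|\to0$ as $\ell\to0$. Thus $f_\ell$ is an interior point of $\mathcal G(B,s,n)$ for small $\ell$.

Furthermore, $f_\ell\to\tilde f$ weakly in $L^2$. Since $f^\circ$ is binary, the map $h\mapsto\|h-f^\circ\|_{L^1}$ is affine on functions with values in $[0,1]$. Therefore

$$
\|f_\ell-f^\circ\|^2=\|f_\ell-f^\circ\|_{L^1}\to\|\tilde f-f^\circ\|_{L^1},
$$

which is as small as we wish. This proves density in all cases.

*Step 4: Conclusion.* Intersect the interiors of the sets $\mathcal G(B,s,n)$ over all rational balls, rational $s$, and integers $n$. By Baire's theorem the result is a dense $G_\delta$ set.

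Take $f$ in this set and a process as in the statement. Letting $n\to\infty$ in (3.13), we see that $\{\limsup_tu(t)\ge s\}$ fills at least $1/12$ of every rational ball in $\Omega$, and hence of every ball in $\Omega$. Its complement has no point of density, so it is a null set. Thus $\limsup_tu(t)\ge\sup I$ almost everywhere. Equality follows from Proposition 3.1(a), whose bounds pass to the flow.

The isometry $f\mapsto-f$, or $f\mapsto1-f$ if $I=[0,1]$, commutes with every process. It gives a second dense $G_\delta$ set on which the statement about the lower limit holds. We intersect the two sets.

Finally, $\sum_k\|u_{k+1}-u_k\|^2\le\|f\|^2$ by Proposition 3.1(a). So $u_{k+1}(x)-u_k(x)\to0$ almost everywhere, and every value between the lower and upper limits is a cluster point. $\square$

For these images and constant steps, both outer inequalities in (3.6) are equalities almost everywhere. In this sense Corollary 3.3 is sharp.

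### 3.5. Further convergence results

Theorem 3.6 involves dimension at least two, steps that are small compared with the elapsed time, and rough data. None of these three features can be dropped.

**THEOREM 3.7.** *Let $f\in L^2(\Omega)$. The iterates (1.1) converge to $f$ almost everywhere in each of the following cases:*

(a) *$\Omega$ is an interval;*

(b) *$\lambda_k\ge\gamma t_k$ for some $\gamma>0$ and all $k$;*

(c) *the steps are constant and $\sum_jj^2\kappa(2^{-j})<\infty$.*

By mollification, the condition on $\kappa$ in (c) holds whenever $f$ is the restriction of a function in $H^s(\mathbb R^d)$ for some $s>0$.

*Proof.* Put $A_k=\{u_k>s\}$. In cases (a) and (b) we show that, for almost every $s$, we have $f\ge s$ almost everywhere on $\limsup_kA_k$. This gives $\limsup_ku_k\le f$ almost everywhere, and the bound for the lower limit is symmetric.

(a) Since $\int p_k=0$, the coarea formula gives $\int D_k(1_{A_k})\,ds=D_k(u_k)=0$. So for almost every $s$, each $A_k$ is, up to a null set, a finite union of intervals with disjoint closures, and $D_k(1_{A_k})=0$. Since $D_k$ is nonnegative and additive over these intervals, it vanishes on each of them. By (3.1), each such interval $S$ satisfies $\int_S(f-u_k)\ge0$. Thus the mean of $f$ over $S$ exceeds $s$.

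Suppose that a Lebesgue point $x$ with $f(x)<s$ lies in such an interval for infinitely many $k$. The lengths of these intervals are then bounded below. Along a subsequence they contain a fixed one-sided neighborhood of $x$. Since $u_k\to f$ in $L^2$, we get $f\ge s$ almost everywhere on that neighborhood, a contradiction.

(b) Let $a_k=f-p_k/t_k=t_k^{-1}\sum_{i\le k}\lambda_iu_i$. Then

$$
\|u_{k+1}-a_{k+1}\|\le(1-\gamma)\big(\|u_{k+1}-u_k\|+\|u_k-a_k\|\big),\qquad\|a_{k+1}-a_k\|\le\|u_{k+1}-a_k\| .
$$

By Proposition 3.1(a), the sequences $\|u_k-a_k\|$ and $\|a_{k+1}-a_k\|$ are therefore square summable. Moreover,

$$
\begin{aligned}
\gamma\frac{J(u_k)}{t_k}&\le\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)J(u_k)\le\langle u_k,a_{k+1}-a_k\rangle\\
&\le\|u_k-a_k\|\,\|a_{k+1}-a_k\|+\tfrac12\big(\|a_{k+1}\|^2-\|a_k\|^2\big).
\end{aligned}
$$

Hence $\sum_kJ(u_k)/t_k<\infty$. By the coarea formula, $\sum_kP(A_k)/t_k<\infty$ for almost every $s$.

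Fix such an $s$, a ball $B\subset\Omega$, and $n$. For $k\ge n$ put

$$
S_k=(B\cap A_k)\setminus\bigcup_{n\le i<k}A_i .
$$

Then $P(S_k)\le P(B)+\sum_{i=n}^kP(A_i)$. Since $\|f-u_k\|_*\le2/\lambda_k$,

$$
\int_{S_k}(f-s)\ge\int_{S_k}(f-u_k)\ge-\frac{2P(S_k)}{\gamma t_k}.
$$

We sum over $k\ge n$ and use $\sum_{k\ge i}1/t_k\le1/(\gamma t_i)$. This gives

$$
\int_{B\cap\bigcup_{k\ge n}A_k}(f-s)\ge-\frac{2}{\gamma^2}\Big(\frac{P(B)}{t_n}+\sum_{i\ge n}\frac{P(A_i)}{t_i}\Big).
$$

The right side tends to zero as $n\to\infty$. Since $B$ is arbitrary, $f\ge s$ almost everywhere on $\limsup_kA_k$.

(c) Compare both $u_k$ and $u_{k+m}$ with the mean of $u_{k+m+1},\dots,u_{k+2m}$. By (3.2),

$$
\|u_{k+m}-u_k\|^2\le(1+\sqrt2)^2(E_{k+2m}-E_k)\le6(E_{k+2m}-E_k).
$$

For fixed $m$, the sum of the left side over $k=2^j,2^j+m,2^j+2m,\dots$ is at most $12(\|f\|^2-E_{2^j})$.

If $2^j\le k<2^{j+1}$, the binary expansion of $k$ writes $u_k-u_{2^j}$ as a sum of such increments, with at most one for each $m=1,2,4,\dots,2^{j-1}$. Therefore

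$$
\Big\|\max_{2^j\le k<2^{j+1}}|u_k-u_{2^j}|\Big\|^2\le12j^2\big(\|f\|^2-E_{2^j}\big).
$$

By Proposition 3.1(b), for $j\ge1$,

$$
\Big\|\max_{2^j\le k<2^{j+1}}|u_k-f|\Big\|^2\le C_\lambda\,j^2\kappa(2^{-j}).
$$

The right side is summable, which proves the claim. $\square$

### 3.6. Related work

Convergence of (1.1) and (1.2) in norms and Bregman distances is studied in [5, 7, 9, 16]. For ROF minimizers, convergence of level lines under a source condition is proved in [10]. We know of no earlier result that decides the almost everywhere convergence of (1.1) for general data in dimension $d\ge2$.

If $J$ is replaced by an $\ell^1$ norm of orthonormal coefficients, the flow reduces to hard thresholding (cf. [20]). The pointwise question then depends on the basis. Tao [19] proved almost everywhere convergence for wavelets. Körner [14] proved that thresholded Fourier series of $L^2$ functions can diverge almost everywhere, in the tradition of Kolmogorov's example [13]. Total variation has no such diagonal form, and the construction above does not use those examples.

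Solutions of inverse scale space flows that are piecewise constant in time are known for polyhedral functionals [6, 8]. The papers [4, 6] give structural conditions, satisfied in one dimension, under which the flow is determined by the ROF path and yields an orthogonal decomposition. Theorem 3.7(a) is in line with that theory. On graphs, the jump sets of the ROF path and of the total variation flow need not evolve monotonically [12]. Section 2 makes systematic use of the analogous phenomenon for (1.2).

Several tools are classical. The absorption argument in Theorem 3.2 is the usual one for Caccioppoli inequalities. The use of Baire's theorem is standard in divergence problems. The proof of Theorem 3.7(b) ends with a first-passage decomposition, as in the martingale maximal inequality, and that of (c) is the Rademacher–Menshov argument [11]. Geometrically growing parameters were used by Tadmor, Nezzar, and Vese [18] for a different iteration.

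## 4. Concluding remarks

The experiments in [16] suggested that small steps do no harm to the stopped reconstruction. Our results do not contradict this, since they concern the whole sequence at a fixed point. For that question, however, the roles are reversed. Steps comparable to the elapsed time always give convergence almost everywhere, while for $d\ge2$ steps with $\lambda_k/t_k\to0$ generically do not.

Two questions remain open. First, the bound (3.4) degenerates as $\lambda\to0$, and we do not know whether the flow (1.2) converges almost everywhere for every continuous image. Second, we have not determined the weakest smoothness condition that can replace the one in Theorem 3.7(c).

## REFERENCES

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.

[2] H. P. Boas and E. J. Straube, *Integral inequalities of Hardy and Poincaré type*, Proc. Amer. Math. Soc., 103 (1988), pp. 172–176.

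[3] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[4] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, *Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals*, Anal. PDE, 14 (2021), pp. 823–860.

[5] M. Burger, K. Frick, S. Osher, and O. Scherzer, *Inverse total variation flow*, Multiscale Model. Simul., 6 (2007), pp. 366–395.

[6] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers, *Spectral decompositions using one-homogeneous functionals*, SIAM J. Imaging Sci., 9 (2016), pp. 1374–1408.

[7] M. Burger, G. Gilboa, S. Osher, and J. Xu, *Nonlinear inverse scale space methods*, Commun. Math. Sci., 4 (2006), pp. 179–212.

[8] M. Burger, M. Möller, M. Benning, and S. Osher, *An adaptive inverse scale space method for compressed sensing*, Math. Comp., 82 (2013), pp. 269–299.

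[9] M. Burger, E. Resmerita, and L. He, *Error estimation for Bregman iterations and inverse scale space methods in image restoration*, Computing, 81 (2007), pp. 109–135.

[10] A. Chambolle, V. Duval, G. Peyré, and C. Poon, *Geometric properties of solutions to the total variation denoising problem*, Inverse Problems, 33 (2017), 015002.

[11] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, AMS, Providence, RI, 1989.

[12] C. Kirisits, O. Scherzer, and E. Setterqvist, *Invariant φ-minimal sets and total variation denoising on graphs*, SIAM J. Imaging Sci., 12 (2019), pp. 1643–1668.

[13] A. Kolmogorov, *Une série de Fourier–Lebesgue divergente presque partout*, Fund. Math., 4 (1923), pp. 324–328.

[14] T. W. Körner, *Divergence of decreasing rearranged Fourier series*, Ann. of Math. (2), 144 (1996), pp. 167–180.

[15] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, AMS, Providence, RI, 2001.

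[16] S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, *An iterative regularization method for total variation-based image restoration*, Multiscale Model. Simul., 4 (2005), pp. 460–489.

[17] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[18] E. Tadmor, S. Nezzar, and L. Vese, *A multiscale image representation using hierarchical $(BV,L^2)$ decompositions*, Multiscale Model. Simul., 2 (2004), pp. 554–579.

[19] T. Tao, *On the almost everywhere convergence of wavelet summation methods*, Appl. Comput. Harmon. Anal., 3 (1996), pp. 384–387.

[20] J. Xu and S. Osher, *Iterative regularization and nonlinear inverse scale space applied to wavelet-based denoising*, IEEE Trans. Image Process., 16 (2007), pp. 534–544.
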